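# Multifractal firing of integrate and fire neurons under 1/f noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** How a threshold device transforms scale-free noise is a question shared by neuroscience and device physics. We answer it for one-variable integrate and fire neurons with a refractory period, including the leaky model. The input is a rectified Gaussian current whose spectrum is a $1/f$ superposition of Lorentzians, with correlation times between $1$ and $T$. We let $T\to\infty$, with the bias $\beta\sqrt{\ln T}+O(1)$ noise standard deviations below the threshold current and a noise amplitude no smaller than a power of $1/\ln T$.

For $0<\beta<\sqrt2$ we prove that, over times of order $T$, the spike count is asymptotically proportional to the integrated *exponential* of the input. The normalized spike train therefore converges to Gaussian multiplicative chaos, a random multifractal measure. For $0<\beta<1$ the Fano factor has an explicit scaling function that grows with exponent $1-\beta^2$ at small argument, so exact $1/f$ input can produce any exponent between zero and one. For $0\le\beta<\sqrt2$ and $0<u<1$, the fraction of interspike intervals longer than $T^u$ is $T^{-\theta u/(1-u)+o(1)}$, where $\theta=(1-\beta/\sqrt2)^2$. At fixed bias and noise amplitude, which corresponds to $\beta=0$, we prove that the logarithmic Fano factor law of the perfect integrator holds for the leaky neuron at times of order $T$, with a different prefactor.

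## I. Introduction

Spike trains in sensory pathways average out much more slowly than a Poisson process. Their Fano factor, the variance of the spike count divided by its mean, grows as a fractional power of the counting time [1,2]. In the auditory nerve the exponent appears to depend on the level of stimulation [2]. Since $1/f$ noise is common in membranes and in natural signals, one would like to know whether an ordinary neuron driven by it behaves this way.

Sobie, Babul and de Sousa [3] put this question to the leaky integrate and fire (LIF) model. For the perfect integrator, whose count is linear in the input, they derived $F(t)\propto t\,[\mathrm{const}-\ln(t/T)]$. They studied the leaky model by simulation and found bursts, long silences and a Fano factor that does not saturate. The simulated slope was about $0.7$ against a measured $0.4$–$0.5$, and they reached the latter by changing the spectrum to $1/f^{0.6}$. Their work left open the law of the spike train, the Fano factor of the leaky model and the form of the interval tail.

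Analytical results for correlated input mostly concern a single correlation time [4,5] or a weakly perturbed perfect integrator [6]. Neurons driven by fractional noise have been examined numerically [7]. An exact Fano factor is known for level crossings of smooth Gaussian processes, where there is no reset [8]. Lowen *et al.* [9] modeled fractal transmitter release by taking the event rate to be the exponential of a $1/f$-type voltage.

In probability theory, the normalized exponential of Gaussian $1/f$ noise is Kahane's multiplicative chaos [10,11]. Fyodorov, Le Doussal and Rosso [12] studied the number of high values of such noise. Biskup and Louidor [13] proved that high level sets of the discrete free field converge to multiplicative chaos, and Junnila, Lambert and Webb [14] did so for general logarithmically correlated fields. The last result is the closest to our Theorem 1. It concerns the time spent above a level, which does not determine a spike count: the neuron integrates its input and remembers its last reset. As for long silences, sharp logarithmic persistence estimates are known for a fixed spectrum with an integrable singularity [15]. Threshold-dependent power laws for return intervals have been seen in simulated multifractal records [16].

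In this paper we treat the LIF model, and other one-variable models with refractoriness and rectified input, when the $1/f$ band covers many decades. The limit is stated in Eq. (3). One number controls the outcome: $\beta$, the distance from bias to threshold current in noise standard deviations, divided by $\sqrt{\ln T}$. The logarithmic law of Ref. [3] belongs to the edge $\beta=0$. For $0<\beta<\sqrt2$ the threshold and reset generate an exponential nonlinearity, and the spike train is multifractal. Its Fano and interval exponents are explicit functions of $\beta$.

Section II defines the model and collects the estimates we need. Section III proves the limit theorem for the spike train. Section IV derives the Fano factor and compares it with experiment. Section V finds the law of long interspike intervals, and Section VI concludes. The Gaussian estimates are proved in two appendices.

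## II. The integrate and fire model

Between spikes the voltage obeys

$$C_m\frac{dV}{dt}=-I_L(V)+I(t). \tag{1}$$

When $V$ reaches $V_{\rm th}>0$ the neuron spikes, and $V$ is held at zero for a refractory period $\tau_r>0$. The leak current $I_L$ is Lipschitz, with $I_L(0)=0$ and

$$I_c=\max_{0\le V\le V_{\rm th}}I_L(V)>0 .$$

We call $I_c$ the threshold current. The LIF model has $I_L=V/R$ and $I_c=V_{\rm th}/R$. The neuron starts *from rest* at time zero, meaning that $V=0$ and it is not refractory. Its spike times are $s_1<s_2<\dots$, and $N(t)$ counts those in $(0,t]$. The Fano factor is $F(t)=\operatorname{Var}N(t)/\mathbb E N(t)$.

### A. The 1/f input and the limit of many decades

Following Ref. [3], we use the rectified current $I(t)=[I_0+I_1\eta(t)]_+$, where $y_+=\max(y,0)$. The noise $\eta$ is a centered stationary Gaussian process of unit variance, made of Lorentzian fluctuators whose rates have density proportional to $1/\gamma$. We choose the unit of time so that $\gamma_{\max}=1$. We set $\gamma_{\min}=1/T$, where $T$ is also the observation window. With $L=\ln T$ and $X=\sqrt L\,\eta$,

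$$\Gamma(t)=\mathbb E\,X(0)X(t)=\int_{1/T}^{1}e^{-\gamma|t|}\,\frac{d\gamma}{\gamma}. \tag{2}$$

Define $\sigma=I_1/\sqrt L$, $z=(I_c-I_0)/I_1$ and $h=z\sqrt L$. Then

$$I(t)=\big[I_c+\sigma\,(X(t)-h)\big]_+ .$$

**Standing assumption.** The neuron is fixed and $T\to\infty$. The currents $I_0$ and $I_1$ may depend on $T$, subject to

$$z=\beta\sqrt L+O(1),\qquad \sigma\ge L^{-A}, \tag{3}$$

for fixed $\beta\ge0$ and $A\ge0$. Thus $h=\beta L+O(\sqrt L)$.

A fixed subthreshold bias with $I_1=(I_c-I_0)/(\beta\sqrt L)$ satisfies (3) for any $\beta>0$. Fixed $I_0$ and $I_1>0$, on either side of threshold, give $\beta=0$.

Below, $c$ and $C$ are positive constants independent of $T$, and $T$ is large. The symbol $L^{O(1)}$ denotes a factor between $L^{-C}$ and $L^{C}$.

### B. What the reset does to the spike count

Put $d=\lceil L^{A+1}\rceil$. An interval $[s,s+d]$ is *forcing* if $X\ge h+1$ throughout it.

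**Lemma 1.** *For every continuous path $X$ and every level $h$:*

*(a) Each interval $(s_{k-1},s_k]$, and also $(0,s_1]$, contains a time at which $X\ge h$. Moreover*
$$N(t)\le C\,\#\{i\in\mathbb Z:\ 0\le i<t,\ \max_{[i,i+1]}X\ge h\}.$$

*(b) If $[s,s+d]$ is forcing, there is a spike in $(s,s+d]$.*

*(c) $N(t)$ is nondecreasing in the input current. If a second copy of the neuron receives the same input and starts from rest at time $s$, the two counts in $(s,s']$ differ by at most one.*

*Proof.* Since $I\ge0$ and $I_L(0)=0$, the voltage is never negative.

(a) Before each spike the voltage reaches, from below, a point where $I_L=I_c$. There $dV/dt\ge0$, so $I\ge I_c$ and $X\ge h$. For different spikes these times are at least $\tau_r$ apart.

(b) If there were no spike, then $C_m\,dV/dt\ge\sigma$ on $[s+\tau_r,s+d]$. This is impossible because $d>\tau_r+C_mV_{\rm th}/\sigma$.

(c) We use the spike map, as in Ref. [17]. Let $\Psi(s)\in(s,\infty]$ be the time of the spike that follows a spike at $s$. The comparison principle for (1) shows that $\Psi$ is nonincreasing in the current. Together with $V\ge0$, it also shows that $\Psi$ is nondecreasing in $s$. The first claim follows by iteration.

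Starting from rest amounts to a fictitious spike $\tau_r$ earlier. The two spike trains are therefore the orbits of $s_0=-\tau_r$ and $s_0'=s-\tau_r$. If $s_m\le s_0'\le s_{m+1}$, then $s_{m+k}\le s_k'\le s_{m+k+1}$ for all $k$. The trains interlace, which gives the second claim. ∎

### C. Splitting the noise by time scale

Appendix A writes $X=X_{<a}+X_{>a}$ for each $a\ge1$. The two terms are independent stationary Gaussian processes that carry the time scales below and above $a$. Their variances are $v_{<a}$ and $v_{>a}=L-v_{<a}$. We write $\mathcal G_a$ for the $\sigma$-field of all scales above $a$, and set $X_{<\infty}=X$. The splitting has four properties.

1. $v_{<a}=\ln a+O(1)$ for $1\le a\le2T$.
2. The process $X_{<a}$ is independent of $\mathcal G_a$. Its restrictions to sets at mutual distance at least $a$ are independent. Also $\Gamma(a)\le v_{>a}$ and $\operatorname{Var}\int_0^tX_{<a}\le ta$.
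3. On an interval of length $\ell$, with $1\le\ell\le\min(a,T)$, we have $X_{<a}(s)=G+Z(s)$. The *static part* $G$ is a Gaussian variable made of scales above $\ell$ and independent of $Z$. The variances are $\operatorname{Var}G=v_{<a}-\ln\ell+O(1)$ and $\operatorname{Var}Z(s)=\ln\ell+O(1)$.
4. Every component of the noise has mean square increments at most $2|s-s'|$. If it contains only scales above $a$, the bound is $2|s-s'|/a$.

For a continuous centered Gaussian process $Z$ on a compact set, with variance at most $v$, Gaussian concentration [18] gives

$$\mathbb E\,e^{\lambda\max Z}\le\exp\big(\lambda\,\mathbb E\max Z+\lambda^2v/2\big),\qquad\lambda\ge0. \tag{4}$$

Suppose that $Z$ is defined on an interval of length $\ell$ and has mean square increments at most $2|s-s'|/\ell$. Sudakov–Fernique comparison with Brownian motion [18] then gives $\mathbb E\max Z\le2$. We use (4) together with this bound and property 4.

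**Lemma 2.** *(a) Let $a\in[T^c,T]$ or $a=\infty$, and put $v=v_{<a}$. Uniformly for $y=O(L)$,*
$$L^{-C}e^{-y_+^2/2v}\le\mathbb P\big(\min_{[0,d]}X_{<a}\ge y+1\big)\le\mathbb P\big(\max_{[0,1]}X_{<a}\ge y\big)\le Ce^{-y_+^2/2v}.$$

*(b) For fixed $0<u<1$ and $\zeta\in\mathbb R$, and $t=T^u$,*
$$\mathbb P\big(|X_{>t}-\zeta L|\le C\text{ on }[0,7t]\big)\ge T^{-\zeta^2/(2(1-u))-o(1)}.$$

Lemmas 1(a), 1(b) and 2(a) already give the mean count:

$$\mathbb EN(t)=L^{O(1)}\,t\,e^{-h_+^2/2L}=t\,T^{-\beta^2/2+o(1)},\qquad t\ge d. \tag{5}$$

**Lemma 3.** *Let $\Lambda\in[1,T]$ or $\Lambda=\infty$, and put $\bar\Lambda=\min(\Lambda,T)$. For bounded $\lambda\ge0$ let*
$$\xi_i=\exp\big(\lambda\max_{[i,i+1]}X_{<\Lambda}-\lambda^2v_{<\Lambda}/2\big).$$
*For fixed $q\ge1$ and $1<p\le2$, and for $1\le r,n\le2\bar\Lambda$,*
$$\mathbb E\big(\mathbb E[\xi_i\mid\mathcal G_r]\big)^q\le C(\bar\Lambda/r)^{\lambda^2q(q-1)/2}, \tag{6}$$
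$$\mathbb E\Big(\sum_{0\le i<n}\xi_i\Big)^p\le Cn\sum_{k\ge0:\ 2^k\le n}2^{k(p-1)}\,(\bar\Lambda/2^k)^{\lambda^2p(p-1)/2}. \tag{7}$$
*If $\lambda^2p$ is at most a constant smaller than $2$, the right side of (7) is at most $Cn^p(\bar\Lambda/n)^{\lambda^2p(p-1)/2}$.*

We say that a process *holds level $y$* in an interval if it is at least $y$ throughout some subinterval of length $d$.

**Lemma 4.** *Fix $0<u<1$ and let $t=T^u$.*

*(a) For fixed $\kappa>0$, the process $X_{<t}$ holds level $\kappa\ln t$ in $[0,t]$ with probability at least $t^{-(\kappa^2/2-1)_+-o(1)}$.*

*(b) Write $X=G+Z$ on an interval of length $t$, and let $J$ be a subinterval of length $t/5$. For fixed $\epsilon,B>0$, the process $Z$ holds level $(\sqrt2u-\epsilon)L$ in $J$ with probability at least $1-T^{-B}$.*

## III. The spike train under 1/f noise

Let $\nu=\mathbb EN(T)/T$ be the mean firing rate, and define

$$M_T(x)=\frac1T\int_0^{xT}e^{\beta X(s)-\beta^2L/2}\,ds .$$

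The rescaled noise $X(Ty)$ has covariance $\int_1^Te^{-\gamma|y|}d\gamma/\gamma$. This is a superposition of continuous, nonnegative covariance kernels. As $T\to\infty$ it increases to the exponential integral $E_1(|y|)=-\ln|y|-C_E+O(|y|)$, where $C_E$ is Euler's constant.

Kahane's theorem [10,11] therefore applies. For $\beta<\sqrt2$ the measures $dM_T$ converge in law to a random measure $M$ without atoms, the Gaussian multiplicative chaos, whose mean is Lebesgue measure. For $\beta>0$ it is carried by a set of Hausdorff dimension $1-\beta^2/2$. For $0<q<2/\beta^2$ the moment $\mathbb E\,M([0,x])^q$ is of order $x^{q-\beta^2q(q-1)/2}$ as $x\to0$.

**Theorem 1.** *Assume (3) with $0\le\beta<\sqrt2$. Let $1\le p\le2$ satisfy $\beta^2p<2$. For every $x\in(0,1]$,*
$$\mathbb E\left|\frac{N(xT)}{\nu T}-M_T(x)\right|^p\longrightarrow0. \tag{8}$$
*Consequently the spike train $(\nu T)^{-1}\sum_k\delta_{s_k/T}$ on $[0,1]$ converges in law to $M$. If instead $\beta>\sqrt2$, then $\mathbb P(N(T)\ge1)\to0$.*

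*Proof.* The last statement follows from (5). Convergence in law follows from (8) and Kahane's theorem. In proving (8) we may assume $p>1$.

Fix $b\in(\beta^2/2,1)$, and put $\ell=\lfloor T^b\rfloor$ and $K=L^{1/8}$. Let $a$ be a multiple of $\ell$ with $a\sim Te^{-K}$, so that $v_{>a}=K+O(1)$. Let $m$ be either $\lfloor xT/\ell\rfloor$ or the next integer, and put $x'=m\ell/T$.

*Step 1: Removing the memory of the neuron.* Let $N_j$ be the count in the block $(j\ell,(j+1)\ell]$ of a neuron started from rest at $j\ell$. Put $Y=\sum_{0\le j<m}N_j$. By Lemma 1(c),

$$|N(m\ell)-Y|\le m\le CT^{1-b}. \tag{9}$$

*Step 2: The mean response of a block is exponential.* Let $n(y)$ be the mean count in $(0,\ell]$ for the current $[I_c+\sigma(X_{<a}-y)]_+$. Lemmas 1 and 2(a) give

$$\ln n(y)=\ln\ell-\frac{y_+^2}{2v_{<a}}+O(\ln L),\qquad|y|\le3L. \tag{10}$$

The error in (10) is unbounded, but convexity allows us to differentiate the estimate. Write $X_{<a}=G+Z$ on the block, where $v_G=\operatorname{Var}G\sim(1-b)L$. Let $n_0$ be defined like $n$, with $Z$ in place of $X_{<a}$. Then $n(y)=\mathbb E\,n_0(y-G)$, so

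$$n(y)\,e^{y^2/2v_G}=\frac1{\sqrt{2\pi v_G}}\int e^{yq/v_G}\,e^{-q^2/2v_G}\,n_0(q)\,dq .$$

The right side is the Laplace transform of a positive measure. Hence $\ln n(y)+y^2/2v_G$ is smooth and convex.

By (10), this convex function is within $O(\ln L)$ of a function whose derivative has Lipschitz constant $O(1/L)$. The derivative of a convex function lies between its left and right difference quotients with any step $\delta$. The two derivatives therefore differ by $O(\delta^{-1}\ln L+\delta/L)$. Taking $\delta=\sqrt{L\ln L}$, we find for $|y-h|\le K^2$ that

$$(\ln n)'(y)=-\frac{y_+}{v_{<a}}+O\Big(\sqrt{\tfrac{\ln L}{L}}\Big)=-\beta+O\Big(\sqrt{\tfrac{\ln L}{L}}\Big).$$

Since $K^2=L^{1/4}$, integration gives

$$n(h-q)=(1+o(1))\,n(h)\,e^{\beta q}\qquad\text{uniformly for }|q|\le K^2. \tag{11}$$

Define $\tilde\nu=n(h)\,e^{\beta^2v_{>a}/2}/\ell$. We have $h_+^2/2v_{<a}-h_+^2/2L=\beta^2v_{>a}/2+o(1)$, so (10) gives

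$$\tilde\nu=L^{O(1)}e^{-h_+^2/2L}=T^{-\beta^2/2+o(1)}.$$

Because $b>\beta^2/2$, the error in (9) is $o(\tilde\nu T)$.

*Step 3: The fast noise averages out.* Take $\Lambda=\infty$ and $\lambda=h_+/L$ in Lemma 3, and note that $\lambda\to\beta$. The indicator of $\max_{[i,i+1]}X\ge h$ is at most $e^{-h_+^2/2L}\xi_i$. By Lemma 1(a),

$$N_j\le L^C\tilde\nu\sum_{j\ell\le i<(j+1)\ell}\xi_i. \tag{12}$$

Collect the blocks into $O(T/a)$ consecutive groups of length $a$, the last possibly shorter. Let $Y_k$ be the total count of group $k$. Given $\mathcal G_a$, the $Y_k$ with even $k$ are independent, and so are those with odd $k$.

The von Bahr–Esseen inequality [19] states that $\mathbb E|\sum U_k|^p\le2\sum\mathbb E|U_k|^p$ for independent centered variables and $1\le p\le2$. We apply it conditionally, and then use (12) and Lemma 3:

$$\mathbb E\big|Y-\mathbb E[Y\mid\mathcal G_a]\big|^p\le C\sum_k\mathbb EY_k^p\le L^C(\tilde\nu T)^p\Big(\frac aT\Big)^{(p-1)(1-\lambda^2p/2)}\le(\tilde\nu T)^pe^{-cK}. \tag{13}$$

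The integral of $e^{\beta X-\beta^2L/2}$ over $[i,i+1]$ is at most $\xi_i$ with $\lambda=\beta$. The same argument therefore shows that $M_T(x')-\mathbb E[M_T(x')\mid\mathcal G_a]\to0$ in $p$th mean. Lemma 3 also shows that $M_T(x')$ has bounded $p$th moment, and that $M_T(x')-M_T(x)\to0$ in $p$th mean.

*Step 4: The slow noise enters through its exponential.* Let $\Omega$ be the event that $|X_{>a}|\le K^2$ on $[0,2T]$ and that $X_{>a}$ varies by at most $1/L$ on each of the $m$ blocks. Apply (4) to $\pm X_{>a}$ on intervals of length $a$, and to $\pm\sqrt{a/\ell}\,(X_{>a}(s)-X_{>a}(j\ell))$ on block $j$. This gives

$$\mathbb P(\Omega^c)\le Ce^{K-cK^3}+CTe^{-ca/(\ell L^2)}\le e^{-c'K^3}.$$

By monotonicity, $\mathbb E[N_j\mid\mathcal G_a]$ lies between $n(h-\min X_{>a})$ and $n(h-\max X_{>a})$, with the extrema taken over block $j$. On $\Omega$, Eq. (11) thus gives

$$\frac{\mathbb E[Y\mid\mathcal G_a]}{\tilde\nu T}=\frac{1+o(1)}{T}\int_0^{x'T}e^{\beta X_{>a}-\beta^2v_{>a}/2}\,ds=(1+o(1))\,\mathbb E[M_T(x')\mid\mathcal G_a],$$

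with a deterministic bound on the $o(1)$. By (6) and (12), both $\mathbb E[Y\mid\mathcal G_a]/(\tilde\nu T)$ and $\mathbb E[M_T(x')\mid\mathcal G_a]$ have $2p$th moment at most $e^{CK}$. By Cauchy–Schwarz, the contribution of $\Omega^c$ to their $p$th moments tends to zero.

Combining the four steps, $N(m\ell)/(\tilde\nu T)-M_T(x)\to0$ in $p$th mean for both choices of $m$. The count $N(xT)$ lies between these two counts, so the same holds for it. Taking $x=1$ and using $\mathbb EM_T(1)=1$ gives $\nu/\tilde\nu\to1$. This proves (8). ∎

Equation (8) compares the neuron and the exponential under the *same* realization of the noise. An exponential rate of the kind used in Ref. [9] thus follows from a hard threshold and a reset. For a given $\beta$, the shape of the leak and the refractory period affect only the constant $\nu$.

The theorem also makes precise the failure of ergodicity discussed in Ref. [3]. The ratio of the time averaged rate $N(T)/T$ to its ensemble average converges in law to $M([0,1])$. This limit equals one for $\beta=0$, and it is random for $0<\beta<\sqrt2$.

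## IV. Fano factor under 1/f noise

### A. Subthreshold bias: Power laws

**Theorem 2.** *Assume (3).*

*(a) If $0<\beta<1$, then for every $x\in(0,1]$,*
$$\frac{F(xT)}{\nu T}\longrightarrow\Phi_\beta(x)=\frac1x\int_0^x\!\!\int_0^x\Big(e^{\beta^2E_1(|y-y'|)}-1\Big)\,dy\,dy' .$$
*As $x\to0$,*
$$\Phi_\beta(x)\sim\frac{2e^{-\beta^2C_E}}{(1-\beta^2)(2-\beta^2)}\;x^{1-\beta^2}. \tag{14}$$

*(b) For every $\beta>0$ and fixed $0<u<1$,*
$$F(T^u)=T^{\varphi(u)+o(1)},\qquad\varphi(u)=\max_{0\le u'\le u}\left[u'-\frac{\beta^2u'}{2(2-u')}\right]. \tag{15}$$

*Proof.* (a) Apply Theorem 1 with $p=2$. We have $\mathbb EM_T(x)=x$, and $\mathbb EM_T(x)^2$ is the integral of $e^{\beta^2\Gamma(T(y-y'))}$ over $[0,x]^2$. Monotone convergence gives the limit. The expansion of $E_1$ at zero gives (14).

(b) Put $t=T^u$. We claim that

$$\mathbb EN(t)^2=\max_{0\le u'\le u}T^{\,u+u'-\beta^2/(2-u')+o(1)}. \tag{16}$$

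For the upper bound, take integers $0\le i,j<t$. On $[i,i+1]\times[j,j+1]$ the process $X(s)+X(s')$ has expected maximum at most $4$. By properties 1 and 2, its variance is at most $4L-2\ln(1+|i-j|)+C$. Equation (4) gives

$$\mathbb P\big(\max_{[i,i+1]}X\ge h,\ \max_{[j,j+1]}X\ge h\big)\le C\exp\Big(-\frac{h^2}{2L-\ln(1+|i-j|)}\Big).$$

Use Lemma 1(a) and sum over the $O(L)$ dyadic ranges of $1+|i-j|$. The range near $T^{u'}$ contains $O(T^{u+u'})$ pairs, which gives the upper bound in (16).

For the lower bound, fix $u'\in(0,u]$ and take $\lfloor t/\ell\rfloor$ disjoint blocks of length $\ell=T^{u'}$ in $(0,t]$. Place $\lfloor\ell/d\rfloor$ consecutive intervals of length $d$ in each block, and let $D$ count those that are forcing. By Lemma 1(b), $N(t)^2$ is at least the sum of $D^2$ over the blocks.

Set $\zeta=2\beta(1-u')/(2-u')$. By Lemma 2(b), we have $X_{>\ell}\ge\zeta L-C$ on a given block with probability at least $T^{-\zeta^2/(2(1-u'))-o(1)}$. On this event Lemma 2(a) gives

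$$\mathbb E[D\mid\mathcal G_\ell]\ge T^{u'-(\beta-\zeta)^2/(2u')-o(1)}.$$

By Jensen's inequality, the exponent of $\mathbb ED^2$ is at least

$$2u'-\frac{(\beta-\zeta)^2}{u'}-\frac{\zeta^2}{2(1-u')}=2u'-\frac{\beta^2}{2-u'}.$$

Summing over the blocks proves (16). The value $u'=0$ is covered by continuity.

By (5), $(\mathbb EN(t))^2=T^{2u-\beta^2+o(1)}$. This is negligible beside the term $u'=u$ of (16), because $\beta>0$ and $u<1$. Dividing (16) by (5) gives (15). ∎

The slope of the limiting log-log plot is

$$\varphi'(u)=\Big[1-\frac{\beta^2}{(2-u)^2}\Big]_+ .$$

For $0<\beta<1$ it falls from $1-\beta^2/4$ at short times to $1-\beta^2$ near $T$, in agreement with (14). For $1<\beta<2$ the power-law growth stops at $t=T^{2-\beta}$, although the noise remains correlated far beyond that time. For $\beta\ge2$ there is no power-law growth.

The slopes $0.4$–$0.5$ that Ref. [3] read from the data of Ref. [1] therefore do not by themselves require a spectrum flatter than $1/f$. In (14) they correspond to $\beta^2=0.5$–$0.6$. For five decades of noise, this is a bias about $2.5$ standard deviations below threshold. The exponent also changes with the bias, as Ref. [2] suggests and as a linear theory cannot reproduce. These numbers are an illustration and not a fit, since the large parameter is only $\ln T$.

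### B. Fixed bias and noise amplitude: The logarithmic law

For a constant current $I>I_c$, the firing rate is

$$\nu_{\rm det}(I)=\Big[\tau_r+\int_0^{V_{\rm th}}\frac{C_m\,dV}{I-I_L(V)}\Big]^{-1},$$

and $\nu_{\rm det}(I)=0$ for $I\le I_c$. This function is bounded and nondecreasing. It is continuous, because the Lipschitz condition makes the integral diverge as $I\downarrow I_c$. Define

$$\nu_0(I)=\mathbb E\,\nu_{\rm det}\big(I+I_1\eta(0)\big),\qquad\chi=\nu_0'(I_0)>0 .$$

**Theorem 3.** *Let $I_0$ and $I_1>0$ be fixed. For every $x\in(0,1]$, as $T\to\infty$,*
$$F(xT)\sim\frac{\chi^2I_1^2}{\nu_0(I_0)}\,\frac{T}{\ln T}\;\frac1x\int_0^x\!\!\int_0^xE_1(|y-y'|)\,dy\,dy'. \tag{17}$$

*Proof.* We use the notation of the proof of Theorem 1, with $\beta=0$ and $p=2$. Let $\rho_T(I)$ be the mean count in a block for the current $[I+\sigma X_{<a}]_+$, divided by $\ell$.

We first show that $\rho_T\to\nu_0$ pointwise. Cut the block into pieces of fixed length $\ell_0$ and restart the neuron in each. At constant current $I$, the count in a piece is within one of $\ell_0\nu_{\rm det}(I)$. By Lemma 1(c), up to an error $2/\ell_0+o(1)$, the number $\rho_T(I)$ lies between

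$$\mathbb E\,\nu_{\rm det}\big(I+\sigma\min_{[0,\ell_0]}X_{<a}\big)\qquad\text{and}\qquad\mathbb E\,\nu_{\rm det}\big(I+\sigma\max_{[0,\ell_0]}X_{<a}\big).$$

Both tend to $\nu_0(I)$, because $\sigma^2v_{<a}\to I_1^2$ and the oscillation of $\sigma X_{<a}$ on $[0,\ell_0]$ tends to zero in probability. Now let $\ell_0\to\infty$.

By property 3, $\rho_T$ is a uniformly bounded function convolved with a Gaussian of variance $\sigma^2v_G\to(1-b)I_1^2$. Hence $\rho_T''$ is uniformly bounded, and so $\rho_T'(I_0)\to\chi$.

Monotonicity places $\mathbb E[N_j\mid\mathcal G_a]/\ell$ between the values of $\rho_T(I_0+\sigma q)$ at the minimum and maximum $q$ of $X_{>a}$ on block $j$. Taylor's formula gives

$$\mathbb E[Y\mid\mathcal G_a]=m\ell\,\rho_T(I_0)+\sigma\rho_T'(I_0)\int_0^{m\ell}X_{>a}\,ds+\mathcal R .$$

By (4), the remainder $\mathcal R$ has root mean square at most $CT(\sigma\sqrt{\ell/a}+\sigma^2K)=o(\sigma T)$.

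Three further terms have root mean square $o(\sigma T)$:

- $N(xT)-Y$, which is $O(m+\ell)$;
- $Y-\mathbb E[Y\mid\mathcal G_a]$, by (13);
- $\sigma\int_0^{m\ell}X_{<a}\,ds$, by property 2.

The variance of $\int_0^{m\ell}X\,ds$ is asymptotic to $T^2$ times the double integral in (17). Hence $\operatorname{Var}N(xT)$ is asymptotic to $\chi^2\sigma^2T^2$ times that integral. Since $\mathbb EN(xT)\sim\nu_0(I_0)\,xT$, Eq. (17) follows. ∎

For small $x=t/T$, the right side of (17) is

$$\frac{\chi^2I_1^2}{\nu_0(I_0)}\,\frac{t}{\ln T}\Big[\frac32-C_E-\ln\frac tT+O(x)\Big].$$

This is the perfect integrator formula of Ref. [3], with $1/(C_mV_{\rm th}I_0)$ replaced by $\chi^2/\nu_0(I_0)$. That law therefore survives leak, refractoriness and rectification at any fixed noise strength. Its shape is also the limit of $\Phi_\beta/\beta^2$ as $\beta\to0$, so it is the edge of the family of power laws in Theorem 2.

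## V. How long a neuron stays silent

Reference [3] built its interval histogram by pooling many records of length $T$. The corresponding tail function is

$$H(t)=\frac{\mathbb E\,\#\{k\ge1:\ s_{k+1}\le T,\ s_{k+1}-s_k>t\}}{\mathbb EN(T)} .$$

**Theorem 4.** *Assume (3) with $0\le\beta<\sqrt2$. For fixed $0<u<1$,*
$$H(T^u)=T^{-\theta u/(1-u)+o(1)},\qquad\theta=\Big(1-\frac{\beta}{\sqrt2}\Big)^2. \tag{18}$$
*If also $\beta>0$, the first spike time satisfies $\ln s_1/\ln T\to\beta/\sqrt2$ in probability.*

Over a time $T^u$ the fast noise reaches a height close to $\sqrt2uL$. Silences of that length arise mainly when the slow noise places this height right at threshold, as the proof shows.

*Proof.* Put $t=T^u$, $\zeta=\beta-\sqrt2u$ and $\omega=\zeta^2/(2(1-u))$. We show that the numerator of $H(t)$ is $T^{1-u-\omega+o(1)}$. Equation (18) then follows from (5) and the identity

$$u+\omega-\frac{\beta^2}{2}=\frac{\theta u}{1-u}.$$

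Fix a small $\epsilon>0$.

*Upper bound.* Tile the time axis with windows of length $t/5$, open on the left and closed on the right. By Lemma 1(a), an interspike interval longer than $t$ contains a time with $X\ge h$. Let $J$ be the window containing this time. The interval extends more than $t/2$ on one side of it, so a neighboring window $J'$ lies strictly between the two spikes. By Lemma 1(b), $J'$ contains no forcing interval.

A window meets at most two such long intervals, and there are $O(T/t)$ pairs of neighboring windows. It is therefore enough to bound

$$P=\mathbb P\big(\sup_JX\ge h,\ J'\text{ contains no forcing interval}\big).$$

Write $X=G+Z$ on an interval of length $t$ containing both windows. By Lemma 4(b), outside an event of probability $T^{-B}$, the absence of a forcing interval implies $G\le(\zeta+2\epsilon)L$. A union bound over unit intervals and (4) with $\lambda=\sqrt2$ give

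$$\mathbb P\big(\sup_JZ\ge h-G\mid G\big)\le Ct\,e^{uL-\sqrt2(h-G)}=T^{o(1)}e^{\sqrt2(G-\zeta L)} .$$

Let $\mu=\zeta/(1-u)$. The assumption $\beta<\sqrt2$ is equivalent to $\mu<\sqrt2$. On the event $G\le(\zeta+2\epsilon)L$ we may therefore replace $\sqrt2$ by $\mu$ in the last exponential, at the cost of a factor $T^{C\epsilon}$. Since $\operatorname{Var}G=(1-u)L+O(1)$,

$$P\le T^{-B}+T^{C\epsilon+o(1)}\,\mathbb E\,e^{\mu(G-\zeta L)}=T^{-B}+T^{-\omega+C\epsilon+o(1)} .$$

Take $B>\omega$ and let $\epsilon\to0$.

*Lower bound.* Consider four events on $[0,7t]$:

1. $|X_{>t}-(\zeta-\epsilon)L|\le C$ on $[0,7t]$.
2. $X_{<t}$ holds level $(\sqrt2u+2\epsilon)L$ in $[0,t]$.
3. $X_{<t}\le(\sqrt2u+\epsilon/2)L$ on $[2t,5t]$.
4. $X_{<t}$ holds level $(\sqrt2u+2\epsilon)L$ in $[6t,7t]$.

They are independent by property 2. The first has probability at least $T^{-\omega-C\epsilon}$, by Lemma 2(b). The second and fourth have probability at least $T^{-C\epsilon}$, by Lemma 4(a). The third has probability at least $1-CT^{-\epsilon/\sqrt2}$, by (4) with $\lambda=\sqrt2$ and a union bound.

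When all four occur, both outer windows contain a forcing interval and hence a spike. On $[2t,5t]$ we have $X<h$, so that window contains at most one spike. Some interspike interval inside $(0,7t]$ is therefore longer than $t$. This holds whatever the initial state of the neuron. Summing over $\lfloor T/7t\rfloor$ disjoint translates and letting $\epsilon\to0$ gives the lower bound.

*First spike.* Write $X=G+Z$ on $[0,t]$, where $G/L\to0$ in probability. As for the third event above, $\max Z\le(\sqrt2u+\epsilon)L$ with probability tending to one. If $u<\beta/\sqrt2$ and $\epsilon$ is small, Lemma 1(a) then excludes a spike before $t$. If $\beta/\sqrt2<u<1$, Lemma 4(b) supplies a forcing interval before $t$ with probability tending to one. ∎

For small $u$, Eq. (18) is close to the power law $t^{-\theta}$, and its local exponent $\theta/(1-u)^2$ grows as $t$ approaches $T$. At fixed bias and noise amplitude we have $\theta=1$, independently of all circuit parameters and even for a superthreshold bias. This is the limiting form of the long tail seen in Ref. [3].

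For $0<\beta<\sqrt2$ the firing is strongly clustered. The mean interval is $T^{\beta^2/2+o(1)}$, but the typical wait for the first spike is the much longer time $T^{\beta/\sqrt2+o(1)}$. The two exponents give a check on (18): the exponent of $tH(t)$ is largest at $u=\beta/\sqrt2$, where it equals $\beta^2/2$.

In the same range we can eliminate $\beta$ between $\theta$ and the initial Fano slope $\alpha=1-\beta^2/4$. The result is a relation with no free parameter:

$$\theta=\Big(1-\sqrt{2(1-\alpha)}\Big)^2 .$$

## VI. Conclusions

We have analyzed one-variable integrate and fire neurons with refractoriness under rectified Gaussian $1/f$ input, in the limit (3). For $0<\beta<\sqrt2$ the neuron exponentiates its input and its spike train converges to multiplicative chaos. Fractional Fano exponents, bursts, heavy interval tails and the failure of ergodicity are then all governed by $\beta$. The logarithmic law of Ref. [3] holds for the leaky model at fixed bias and amplitude, and is the $\beta\to0$ edge of this picture.

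Theorems 2(b) and 4 use only parts (a) and (b) of Lemma 1. They therefore apply to any spike generator with those two properties. They determine exponents but not prefactors.

We have not found the limit of the spike train at $\beta=\sqrt2$. Theorem 1 relies on the monotonicity of the spike map, and extending it to neurons with adaptation would need a further argument. How well the limit describes recordings that span only a few decades remains to be tested.

## Appendix A: Decomposition of 1/f noise by time scale

We use the cone construction of Refs. [20,21]. Let $W$ be Gaussian white noise on $\{(y,r):y\in\mathbb R,\ r>0\}$ with intensity $w(r)\,dy\,dr$, where

$$w(r)=\int_{1/T}^1\gamma e^{-\gamma r}d\gamma .$$

Note that $w(r)\le r^{-2}$ and $\int_0^\infty w\,dr\le1$. Put $\mathcal C_s=\{(y,r):|y-s|<r/2\}$ and $X(s)=W(\mathcal C_s)$. The covariance of $X$ is $\int(r-|t|)_+\,w(r)\,dr$, which equals (2).

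A *component* of the noise is a process $W(\mathcal C_s\cap E)$ for a fixed set $E$. The choices $E=\{r\le a\}$ and $E=\{r>a\}$ define $X_{<a}$ and $X_{>a}$. The $\sigma$-field $\mathcal G_a$ is generated by $W$ on $\{r>a\}$.

Property 1 follows from

$$v_{<a}=\int_0^arw(r)\,dr=\int_{a/T}^{a}\big[1-(1+y)e^{-y}\big]\frac{dy}{y}.$$

For property 2, cones at distance at least $a$ are disjoint below the scale $a$. Also, the covariance of $X_{<a}$ is nonnegative and has integral $\int_0^ar^2w\,dr\le a$.

For property 3, let $G$ be the white noise of the part of $\{r\le a\}$ common to all cones over the interval. Its variance is $\int_\ell^a(r-\ell)w\,dr$, and $\ell\int_\ell^\infty w\,dr\le1$. The remainder $Z$ uses a disjoint set.

For property 4, the symmetric difference of $\mathcal C_s$ and $\mathcal C_{s'}$ has width at most $2|s-s'|$ at each scale. This bound also gives continuous versions of all components.

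*Proof of Lemma 2.* (a) The upper bound is Markov's inequality and (4) with $\lambda=y_+/v$.

For the lower bound write $X_{<a}=G+Z$ on $[0,d]$. Then $\operatorname{Var}Z=O(\ln L)$ and $\operatorname{Var}G=v-O(\ln L)$. By (4) with $\lambda=1$ and a union bound over $d$ unit intervals, $\min Z\ge-C\ln L$ with probability at least $1/2$. Since $y=O(L)$ and $v\ge cL$, the Gaussian tail estimate gives

$$\mathbb P(G\ge y+1+C\ln L)\ge L^{-C'}e^{-y_+^2/2v}.$$

The two events are independent.

(b) Let $G$ be the static part of $X$ on $[0,7t]$. The component $X_{>t}-G$ is independent of $G$, has bounded variance, and contains only scales above $t$. By (4), it is bounded by a constant on $[0,7t]$ with probability at least $1/2$. Since $\operatorname{Var}G=(1-u)L+O(1)$, the event $|G-\zeta L|\le1$ has the stated probability. ∎

## Appendix B: Moments and high levels of 1/f noise

Lemma 3 is a version of the usual moment estimate for multiplicative chaos [10,11]. The use of many independent trials in Lemma 4(b) is familiar from hard wall problems [22].

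*Proof of Lemma 3.* For $r\le\Lambda$ put $Z=X_{<\Lambda}-X_{<r}$. Its variance is $v=\ln(\bar\Lambda/r)+O(1)$. Applying (4) to $X_{<r}$ gives

$$\mathbb E[\xi_i\mid\mathcal G_r]\le C\exp\big(\lambda\max_{[i,i+1]}Z-\lambda^2v/2\big).$$

Applying (4) to $Z$ now gives (6). For $r>\Lambda$ the conditional expectation is the constant $\mathbb E\xi_i\le C$. Equation (4) also gives $\mathbb E\xi_i^p\le C\bar\Lambda^{\lambda^2p(p-1)/2}$.

Write $(\sum_j\xi_j)^p=\sum_i\xi_i(\sum_j\xi_j)^{p-1}$. For each $i$, split the indices $j$ into the set $|j-i|\le1$ and the shells $S_k=\{j:2^k<|j-i|\le2^{k+1}\}$ with $2^k\le n$. Since $y^{p-1}$ is subadditive, we may bound these parts separately. By Hölder's inequality, the first contributes at most $3\,\mathbb E\xi_i^p$.

Given $\mathcal G_{2^k}$, the variable $\xi_i$ is independent of those in $S_k$. Put $\bar\xi_j=\mathbb E[\xi_j\mid\mathcal G_{2^k}]$. The conditional Jensen inequality and then Hölder's inequality give

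$$\mathbb E\Big[\xi_i\Big(\sum_{S_k}\xi_j\Big)^{p-1}\Big]\le\mathbb E\Big[\bar\xi_i\Big(\sum_{S_k}\bar\xi_j\Big)^{p-1}\Big]\le2^{(k+1)(p-1)}\,\mathbb E\bar\xi_i^{\,p}.$$

With (6) this proves (7). When $\lambda^2p$ is at most a constant smaller than $2$, the terms of (7) grow geometrically in $k$, which gives the last claim. ∎

*Proof of Lemma 4.* (a) Let $D$ count the intervals $[jd,(j+1)d]\subset[0,t]$ on which $X_{<t}\ge\kappa\ln t$. Lemma 2(a) gives $\mathbb ED\ge L^{-C}t^{1-\kappa^2/2}$.

Take $\Lambda=t$ and $\lambda=\kappa$ in Lemma 3. Then $D\le Ct^{-\kappa^2/2}\sum_{0\le i<t}\xi_i$, so (7) gives

$$\mathbb ED^p\le L^C\,t^{\,p(1-\kappa^2/2)+(p-1)(\kappa^2p/2-1)_+}.$$

By Hölder's inequality,

$$\mathbb P(D>0)\ge\frac{(\mathbb ED)^{p/(p-1)}}{(\mathbb ED^p)^{1/(p-1)}}\ge t^{-(\kappa^2p/2-1)_+-o(1)} .$$

Now let $p\downarrow1$.

(b) Put $a=T^{u-\delta}$, with $0<\delta<u$. The component $Z-X_{<a}$ contains only scales above $a$ and has variance $\delta L+O(1)$. Apply (4) with $\lambda=\epsilon/2\delta$ on $O(T^\delta)$ intervals of length $a$. The minimum of $Z-X_{<a}$ over $J$ is then below $-\epsilon L/2$ with probability at most $CT^{\delta-\epsilon^2/(8\delta)}$. Choose $\delta$ so small that this is $o(T^{-B})$ and $\sqrt2\delta<\epsilon/2$.

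The interval $J$ contains at least $cT^\delta$ windows of length $a$ at mutual distance at least $a$. By part (a) with $\kappa=\sqrt2$, the process $X_{<a}$ holds level $\sqrt2(u-\delta)L$ in each of them with probability at least $T^{-o(1)}$. These events are independent, so all of them fail with probability at most $\exp(-T^{\delta/2})$. Outside the two exceptional events, $Z$ holds level $(\sqrt2u-\epsilon)L$ in $J$. ∎
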